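# Approximating Unimodular Convex Stochastic Dynamic Programs in Time Nearly Linear in the Horizon and Polylogarithmic in the Cost Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic fully polynomial-time approximation scheme (FPTAS) for the optimal value, from a given initial state, of a convex stochastic dynamic program with unimodular dynamics and constraints. This class contains single-item inventory control and cash management. With $T$ periods and at most $n$ outcomes per period, the scheme uses $nT\epsilon^{-4}L^{O(1)}$ arithmetic operations and $nT\epsilon^{-2}L^{O(1)}$ calls to the cost oracle. Here $L$ is logarithmic in $n$, $T$, $1/\epsilon$, the sizes of the state and action spaces, and the ratio of the largest cost to the optimal value. Up to powers of $L$, the dependence on $n$ and $T$ is optimal. The bound of Halman, Nannicini, and Orlin [*SIAM J. Optim.*, 25 (2015), pp. 317–350] is quadratic in $T$, although linear in $1/\epsilon$. Our scheme does not divide the relative error among the periods. It smooths the conjugates of all value functions at once and finds the result by linear programming. For convex programs that are not unimodular we prove only the weaker bound $nT^{3/2}\epsilon^{-1/2}L^{O(1)}$.

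**Key words.** dynamic programming, approximation algorithms, inventory control, convex conjugate, interior point method

**AMS subject classifications.** 90C39, 90C59, 68W25

## 1. Introduction

We study a system that is controlled over periods $t=1,\dots,T$. In period $t$ the controller sees the state $I_t\in\mathcal S_t$ and picks an action $x_t\in\mathcal A_t(I_t)$. A random variable $D_t$ is then revealed, the cost $g_t(I_t,x_t,D_t)$ is paid, and the state becomes $I_{t+1}=f_t(I_t,x_t,D_t)$. The $D_t$ are independent and take at most $n$ values each. A terminal cost $g_{T+1}(I_{T+1})$ is paid at the end. By Bellman's principle [2], the least expected total cost from the initial state $I_1$ is $\mathrm{OPT}=z_1(I_1)$, where $z_{T+1}=g_{T+1}$ and

$$z_t(I)=\min_{x\in\mathcal A_t(I)}E\big[g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\big].$$

The state and action spaces of this dynamic program (DP) may be exponentially large. Halman et al. [9] showed that a class of problems called *convex DPs* nevertheless has an FPTAS. Halman, Nannicini, and Orlin [12, Thm. 3.3] reduced the running time to

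$$O\!\left(\Big(t_g+t_f+\log\frac{TR}{\epsilon}\Big)\frac{nT^2}{\epsilon}\,R\log U_{\mathcal S}\log U_{\mathcal A}\right),\qquad R=\log\min\{U_\sigma,TU_g\}.\tag{1.1}$$

Here $t_g$ and $t_f$ are the times needed to evaluate a cost and a transition, and $U_{\mathcal S}$ and $U_{\mathcal A}$ bound the sizes of the state and action spaces. The quantity $U_g$ is the ratio of the largest cost to the smallest positive cost, and $U_\sigma$ is the analogous ratio for slopes.

One factor $T$ in (1.1) counts the periods. The other arises because each value function is replaced by a piecewise linear function with relative error about $\epsilon/T$. A sharper count of the pieces lowers this second factor to $\sqrt T$ (Proposition 3.2). Our main result, Theorem 3.1, removes it for the convex DPs that we call *unimodular*. Both applications studied in [12] are of this kind:

1. Single-item inventory control, where $f_t=I+x-d$ and bounds may be placed on $I$, $x$, and $I+x$.
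2. Cash management, which has the same form up to signs.

For unimodular DPs we approximate $\mathrm{OPT}$ in time $(t_g\epsilon^{-2}+\epsilon^{-4})\,nT\,L^{O(1)}$, where $L$ is the logarithmic quantity defined in (2.1). In exchange for the nearly linear dependence on $T$, the exponent of $1/\epsilon$ is larger and each run treats one initial state. Moreover, $L$ includes the logarithm of the ratio of the largest cost to $\mathrm{OPT}$.

The method rests on a symmetry. For every $\lambda\ge1$, the functions $\lambda z_t$ satisfy Bellman's recursion with "$\ge$" in place of "$=$". By convexity, this property survives if we average their conjugates over $\lambda$. Averaging over $\lambda$ near $1$ costs a factor $1+\epsilon$ once, regardless of $T$. It also makes every conjugate so smooth that about $1/\epsilon$ fixed basis functions represent it almost exactly. A second averaging shows that Bellman's inequality needs to be imposed at only about $1/\epsilon$ slopes per period. What remains is a linear program with a chain structure.

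Section 2 defines the model and prepares the costs. Section 3 states the running times and develops the smoothing argument. Section 4 turns it into an algorithm, and section 5 concludes. The proofs are collected in Appendix A.

### 1.1. Literature review

The technique of $K$-approximation sets originates in [10] and was made into a general framework in [9]. Halman and Nannicini [11] later extended it to vector actions and continuous random variables. These schemes approximate one value function after another, and we know of no published improvement of (1.1) in the exponent of $T$. That a convex function can be approximated to accuracy $\delta$ with about $\delta^{-1/2}$ linear pieces is classical [4, 19]. Proposition 3.2 is an application of that idea, and we claim no new technique for it.

Without randomness, nested sums and infimal convolutions of piecewise linear convex functions can be computed exactly in nearly linear time [21]. Girard [8] applies conjugate-based recursions of this kind on explicit scenario trees, which in our setting have exponential size. Iteration bounds for stochastic dual dynamic programming are given in [15, 16], and a recursion for the conjugates of value functions is used in [17].

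Our linear program is in the spirit of approximate linear programming [6]. The guarantees there are relative to the best fit in a basis chosen by the user, whereas we exhibit one basis that works for every instance in our class. Averaging perturbed solutions to obtain a smooth solution of Bellman's inequality is Krylov's idea of "shaking the coefficients" [14, 1]. We perturb the scale of the costs and average the conjugates, which gives a relative error that does not depend on the horizon.

Three further tools are borrowed. The quadrature rule rests on the reproduction of polynomials by B-splines [20]. The polyhedral description of our basis follows Ben-Tal and Nemirovski [3], with the sawtooth approximation of the square used by Yarotsky [22]. The solver adapts the robust interior point method [5, 18] and its implementation for small treewidth by Dong, Lee, and Ye [7]. Their algorithm is randomized, so we include a proof of the deterministic variant that we need.

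## 2. Preliminaries

### 2.1. Definitions

The variable $D_t$ takes the value $d_{t,i}$ with a given rational probability $p_{t,i}>0$, for $i=1,\dots,n_t$, where $n_t\le n$. We write $\mathcal S_t\otimes\mathcal A_t$ for the set of feasible pairs $(I,x)$. Each transition maps this set into $\mathcal S_{t+1}$.

**Definition 2.1** (see [9, 12]). A DP is *convex* if the following hold.

1. All state and action spaces are nonempty finite intervals of integers. Each $\mathcal S_t\otimes\mathcal A_t$ is the set of integer points of a polygon whose edges have directions that are multiples of $45^\circ$.
2. $f_t(I,x,d)=a_t(d)I+b_t(d)x+c_t(d)$, with integer coefficients and $|b_t(d)|\le1$.
3. $g_t(I,x,d)=g_t^I(I,d)+g_t^x(x,d)+u_t(f_t(I,x,d))$. The functions $g^I_t(\cdot,d)$, $g_t^x(\cdot,d)$, $u_t$, and $g_{T+1}$ are nonnegative and convex.

**Definition 2.2.** A convex DP is *unimodular* if for every $t$ there is a sign $\varsigma_t\in\{-1,1\}$ such that, with

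$$\mathcal N_t=\{(0,0),\ \pm(1,0),\ \pm(0,1),\ \pm(1,\varsigma_t)\},$$

the following hold.

1. $(a_t(d),b_t(d))\in\mathcal N_t$ for every outcome $d$.
2. $\mathcal S_t\otimes\mathcal A_t$ is the set of integer points of a polygon $P_t$ given by inequalities with normals in $\mathcal N_t$ and integer right-hand sides.

The input consists of $I_1$, the distributions, the polygons, the coefficients of the $f_t$, and a value oracle for the $g_t$ that takes time $t_g\ge1$. We need no access to the three summands of $g_t$. As in [12], arithmetic operations have unit cost.

Let $g^{\max}$ be the largest single-period or terminal cost. By convexity it can be found by querying the vertices of the convex hulls of the feasible sets. Put $\Gamma=(T+1)g^{\max}/\mathrm{OPT}$, or $\Gamma=1$ if $\mathrm{OPT}=0$, and

$$L=\log_2\big(2nT\,U_{\mathcal S}U_{\mathcal A}\,\Gamma/\epsilon\big).\tag{2.1}$$

The letter $C$ denotes absolute constants, which may change from line to line. Logarithms in running times are taken to be at least $1$.

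### 2.2. The size of $L$

If $\mathrm{OPT}$ is at least the smallest positive cost, then $\Gamma\le(T+1)U_g$. If there is a period in which every feasible pair has positive cost under some outcome, then $\Gamma\le(T+1)U_g/\min_{t,i}p_{t,i}$. In these cases $L$ is an ordinary logarithmic factor.

In general $\Gamma\le(T+1)U_g/\prod_t\min_ip_{t,i}$. Hence $L$ is polynomial in the input size under the assumption of [12] that $\log U_g$ is. However, $L$ can grow linearly with $T$ when costs arise only on exponentially unlikely sample paths. For such instances our bounds are not nearly linear, and we claim no improvement over (1.1).

A zero optimal value is easy to recognize.

**Lemma 2.3.** *For a convex DP, one can decide whether $\mathrm{OPT}=0$ in time $O(t_g\,nT\log U_{\mathcal S}\log U_{\mathcal A})$.*

### 2.3. Real states and polyhedral costs

We normalize a unimodular DP with $\mathrm{OPT}>0$ as follows.

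- Treat the terminal cost as one more period, with a single action and a transition to the state $0$. From now on $T$ includes this period, so $\mathcal S_{T+1}=\{0\}$ and $z_{T+1}=0$.
- Let $U=U_{\mathcal S}+U_{\mathcal A}$. Translate the states and actions of each period into $[0,U]$ by integer shifts, and divide them by $U$. The images of integer points are called *lattice points*.
- Divide all costs by $UTg^{\max}$.
- Extend each $z_t$ and each summand of $g_t$ by linear interpolation.

These univariate functions have values in $[0,1/U]$ and breakpoints at multiples of $1/U$, so they are $1$-Lipschitz. For $w=(I,x)\in P_t$, write $g_{t,i}(w)$ and $f_{t,i}(w)$ for the cost and transition under outcome $d_{t,i}$.

**Lemma 2.4.** *For a unimodular DP, every $z_t$ is convex. For every real $I$ in its domain,*

$$z_t(I)=\min_{x:\,(I,x)\in P_t}\ \sum_ip_{t,i}\big[g_{t,i}(I,x)+z_{t+1}(f_{t,i}(I,x))\big],\tag{2.2}$$

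*where $x$ ranges over real numbers.*

The next lemma is a relative-error form of the square-root law of [4, 19].

**Lemma 2.5.** *Let $0<\theta,\eta\le1$. Let $\varphi$ be a convex $1$-Lipschitz function from a closed interval of length at most $1$ to $[0,1]$. The interval can be partitioned into $O(\theta^{-1/2}\log(2/\eta))$ cells, each a point or an open interval, such that*

$$\varphi(y')\le(1+\theta)\big(\varphi(y)+\sigma(y'-y)\big)+\eta$$

*whenever $y$ and $y'$ lie in the same cell and $\sigma\in\partial\varphi(y)$.*

Fix $\theta=\epsilon/20$, an integer $r\ge4$, and $\eta=2^{-r}$. The number $\theta$ is a relative error that we pay a constant number of times. The number $\eta$ is an additive error that we pay in every period, but the running time depends on it only through $r$.

> **Algorithm 1.** ApxCost$(g,P)$.
> 1. Let $Y$ be the set of vertices of $P$.
> 2. Let $\hat g$ be the lower convex envelope of $\{(w,g(w)):w\in Y\}$.
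> 3. For each affine piece $\ell$ of $\hat g$, find a lattice point $w\in P$ minimizing $(1+\theta)g-\ell$. If the minimum is below $-\eta$, add $w$ to $Y$ and go to step 2.
> 4. Return $\hat g$.

**Proposition 2.6.** *For a unimodular DP, ApxCost$(g_{t,i},P_t)$ returns a maximum $\hat g_{t,i}$ of $O(r^2/\theta)$ affine functions, with coefficients $O(U^2)$, such that*

$$g_{t,i}\le\hat g_{t,i}\le\min\{1,(1+\theta)g_{t,i}+\eta\}\quad\text{on }P_t.\tag{2.3}$$

*It uses $O(r^4\theta^{-2}\log^2U)$ oracle calls and $O(r^6\theta^{-3}\log^2U)$ other operations.*

## 3. Improved running time

**Theorem 3.1.** *Given a unimodular convex DP, an initial state $I_1$, and $0<\epsilon<1$, the deterministic Algorithm 2 returns $\hat z$ with $\mathrm{OPT}\le\hat z\le(1+\epsilon)\mathrm{OPT}$ in time*

$$\left(\frac{t_g}{\epsilon^2}+\frac1{\epsilon^4}\right)nT\,L^{O(1)},$$

*where $L$ is given by (2.1). The numbers it handles have bit length polynomial in the input size, the length of the oracle answers, and $1/\epsilon$.*

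The factor $nT$ is necessary. On an instance whose costs are all zero, a correct algorithm must query each function $g_t(\cdot,\cdot,d_{t,i})$, since an unqueried one could be a positive constant.

Without unimodularity we have the following bound, which comes from a new count of the breakpoints in the algorithm of [12].

**Proposition 3.2.** *For every convex DP, a value in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$ can be computed deterministically in time*

$$O\!\left(\Big(t_g+\log\frac{TL}\epsilon\Big)\frac{nT^{3/2}}{\sqrt\epsilon}\,L\log U_{\mathcal S}\log U_{\mathcal A}\right).$$

Up to powers of $L$, Theorem 3.1 gives the better bound once $T>\epsilon^{-7}$. We can also interleave the two algorithms. The inequality $\min\{A,B\}\le A^{1/7}B^{6/7}$ then gives a bound with the same power of $\epsilon$ as (1.1).

**Corollary 3.3.** *For a unimodular convex DP, a value in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$ can be computed deterministically in time $t_g\,nT^{10/7}\epsilon^{-1}L^{O(1)}$.*

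### 3.1. A basis for the conjugates

The conjugate of $z$ is $z^*(s)=\max_I\{sI-z(I)\}$. For $\lambda>0$ put $(\lambda\star h)(s)=\lambda h(s/\lambda)$, so that $(\lambda z)^*=\lambda\star z^*$.

Let $q$ be the least power of two with $q-1\ge r/\theta$, and let $\kappa=1+1/(2qr)$. Our grid of slopes is

$$\Sigma=\{\pm\kappa^j:\ j\in\mathbb Z,\ \eta/2\le\kappa^j\le2\},\qquad m=|\Sigma|=\Theta(r^3/\epsilon).$$

For $a\ne0$ define a hinge and its smooth counterpart by

$$\chi_a(s)=|a|\,(s/a-1)^+,\qquad\psi_a(s)=|a|\Big(\big(1+((s/a)^+)^q\big)^{1/q}-1\Big).$$

Both are convex and $1$-Lipschitz. They satisfy $\lambda\star\chi_a=\chi_{\lambda a}$ and $\lambda\star\psi_a=\psi_{\lambda a}$. Let $\mathcal H$ be the set of functions

$$h(s)=As-B+\sum_{a\in\Sigma}\alpha_a\psi_a(s),\qquad A\in[0,1],\quad B\in[0,2],\quad\alpha_a\ge0,\quad\sum_a\alpha_a\le1.$$

Let $X$ be the sum of $r$ independent uniform variables on $[0,1]$, let $\beta$ be its continuous density, and put $\Lambda=\kappa^X$. For real $\omega$, let $\Lambda_\omega$ take the value $\kappa^{j+\omega}$ with probability $\beta(j+\omega)$, for $j\in\mathbb Z$. The next lemma says that this discrete version of $\Lambda$ gives almost the same averages as $\Lambda$, whatever the offset $\omega$.

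**Lemma 3.4.** *The probabilities $\beta(j+\omega)$ sum to $1$, and $\Lambda,\Lambda_\omega\in[1,1+\theta]$. If $h\in\mathcal H$, or $h=\psi_a$ with $0<|a|\le2$, then*

$$\big|E(\Lambda_\omega\star h)(s)-E(\Lambda\star h)(s)\big|\le C\eta\qquad\text{for all }\omega\in\mathbb R,\ |s|\le2.$$

### 3.2. Certificates

**Definition 3.5.** A *certificate* of value $V\ge0$ and tolerance $\tau\ge0$ consists of functions $h_1,\dots,h_T\in\mathcal H$, points $w_{t,s}=(I_{t,s},x_{t,s})\in P_t$, and numbers $v_{t,s,i}\in[0,2]$. With $h_{T+1}=0$, they must satisfy, for all $t\le T$, $s\in\Sigma$, $i\le n_t$, and $\sigma\in[-1,1]$,

$$h_t(s)\le sI_{t,s}-\sum_ip_{t,i}\big(\hat g_{t,i}(w_{t,s})+v_{t,s,i}\big)+\tau,\tag{3.1}$$

$$\sigma f_{t,i}(w_{t,s})-v_{t,s,i}\le h_{t+1}(\sigma)+\tau,\tag{3.2}$$

$$\sigma I_1-V\le h_1(\sigma)+\tau.\tag{3.3}$$

Think of $h_t$ as the conjugate of an upper estimate of $z_t$. Condition (3.2) says that $v_{t,s,i}$ covers the estimated cost-to-go of the next state. Condition (3.1) is then Bellman's inequality at the slope $s$.

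The next two propositions are the core of the paper. In both, the relative error is independent of $T$.

**Proposition 3.6.** *There is an absolute constant $C_0$ such that, for a unimodular DP, every $V\ge(1+\theta)^3z_1(I_1)$ has a certificate of tolerance $C_0\eta$.*

**Proposition 3.7.** *If a unimodular DP has a certificate of value $V$ and tolerance $\tau$, then*

$$z_1(I_1)\le(1+\theta)V+CT(\tau+\eta).$$

Condition (3.1) is imposed only on $\Sigma$, and it may fail between grid points. The proof of Proposition 3.7 repairs this by averaging $h_t$ once more. Lemma 3.4 allows that average to be computed from grid values alone.

## 4. From certificates to an algorithm

### 4.1. A linear system

Consider a system of linear inequalities that includes an upper and a lower bound on each variable. A *$\rho$-solution* is a point that satisfies these bounds and violates no other row by more than $\rho$.

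Suppose that the rows are divided into ordered blocks. The system has *width* $O(m)$ if, for each $j$, only $O(m)$ variables occur both in the first $j$ blocks and in a later block.

The system has *block cost* $W$ if each block can be processed in time $W$ in the following sense. Take the homogeneous parts of its rows, multiply them by arbitrary positive weights, append two arbitrary columns for two new variables, and form the sum of squares. We must be able to minimize this sum over the original variables that occur in no other block, obtaining a quadratic form in the remaining variables. For given values of the remaining variables, we must also be able to compute the minimizer and the values of the rows.

**Proposition 4.1.** *Given the functions $\hat g_{t,i}$, $V\in[0,2]$, and $r=O(L)$, one can construct in time $nTm^2L^{O(1)}$ a rational system $\mathrm{LP}(V)$ and a number $\rho=2^{-O(L)}$ with the following properties.*

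1. *If $V$ has a certificate of tolerance $C_0\eta$, then $\mathrm{LP}(V)$ is feasible.*
2. *If $\mathrm{LP}(V)$ has a $\rho$-solution, then $V$ has a certificate of tolerance $C\eta$.*
3. *The system has entries of absolute value at most $2^{O(L)}$ and at most $nT$ blocks of $m^2L^{O(1)}$ rows each. It has width $O(m)$ and block cost $m^3L^{O(1)}$.*

### 4.2. Solving the system

**Proposition 4.2.** *Let a rational system as above have $N$ rows, $M$ blocks, width $O(m)$, block cost $W\ge m^3$, and entries of absolute value at most $\Omega\ge1$. For $0<\rho<1$, there is a deterministic algorithm that stops after $\sqrt{MN}\,W\log^{O(1)}(N\Omega/\rho)$ operations on numbers of polynomial bit length. If the system is feasible, it returns a $\rho$-solution.*

The algorithm takes about $\sqrt N$ interior point steps. As in [7], the steps are stored implicitly in a tree, and a block is recomputed only when its variables have moved appreciably. On average, about $\sqrt M$ blocks are recomputed per step.

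### 4.3. The scheme

We say that $V$ is *accepted* if the solver returns a $\rho$-solution of $\mathrm{LP}(V)$, which we check directly. By Propositions 3.7 and 4.1, there is an absolute constant $C_1\ge1$ such that every accepted $V$ satisfies

$$z_1(I_1)\le(1+\theta)V+C_1T\eta.\tag{4.1}$$

> **Algorithm 2.** FPTAS for unimodular convex DPs.
> 1. If $\mathrm{OPT}=0$, return $0$. Otherwise normalize the DP, and set $\theta=\epsilon/20$ and $r=4$.
> 2. Set $\eta=2^{-r}$ and compute all $\hat g_{t,i}$ with ApxCost.
> 3. Bisect $[0,2]$ until its length is at most $\eta$, keeping the lower half exactly when the midpoint is accepted. Let $V$ be the final upper endpoint.
> 4. If $C_1T\eta>\theta V$, double $r$ and go to step 2.
> 5. Return $(1+2\theta)V$, converted to the original cost units.

## 5. Final remarks

For unimodular convex DPs, the optimal value can be approximated in time nearly linear in the horizon, up to powers of $L$. The result is asymptotic. We have not implemented the scheme, and we make no claim that it competes in practice with that of [12].

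The proofs of Propositions 3.6 and 3.7 use (2.2), (2.3), and the normalization, but not the values of the transition coefficients. The obstacle to treating all convex DPs is integrality. For a transition such as $I\mapsto2I$, equation (2.2) can fail, and an average of integer policies may cost less than any integer policy. We leave open whether the exponent $3/2$ in Proposition 3.2 can be lowered for such programs, and how far the factor $\epsilon^{-4}$ in Theorem 3.1 can be reduced.

## Appendix A. Proofs

**Proof of Lemma 2.3.** Each $z_t$ is nonnegative and convex [9], so its zero set is an interval. We compute these intervals backward in time, starting with a binary search on $g_{T+1}$. If one is empty, then $\mathrm{OPT}>0$.

Otherwise, replace $z_{t+1}$ by the distance to its zero set and apply one step of the recursion. The resulting function has the same zeros as $z_t$. It is convex, being the value function of a one-period convex DP. Binary search finds its zero set with $O(\log U_{\mathcal S})$ evaluations, each of which uses $O(n\log U_{\mathcal A})$ oracle calls. ∎

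**Proof of Lemma 2.4.** We use the original integer coordinates and backward induction. Let $G$ be the objective in (2.2). It is convex because $z_{t+1}$ is.

The lines on which $I$, $x$, or $I+\varsigma_tx$ is an integer triangulate the plane, and all vertices of this triangulation are integer points. The polygon $P_t$ is a union of its faces, and $G$ is affine on each face.

Thus any $(I,x)\in P_t$ is a convex combination of integer points of $P_t$ with first coordinates $\lfloor I\rfloor$ or $\lceil I\rceil$, and $G(I,x)$ is the same combination of their values. This gives $G(I,x)\ge z_t(I)$. Conversely, interpolating between optimal pairs at $\lfloor I\rfloor$ and $\lceil I\rceil$ gives a point $(I,x)\in P_t$ with $G(I,x)\le z_t(I)$. This proves (2.2), which implies that $z_t$ is convex. ∎

**Proof of Lemma 2.5.** Cut the interval at a minimizer. By symmetry we may assume that $\varphi$ is nondecreasing. The endpoints and all cut points will be singleton cells, for which the claim is trivial.

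Cut where the value or the slope of $\varphi$ passes one of $\eta,2\eta,4\eta,\dots$. This leaves $O(\log(2/\eta))$ open intervals. Let $J$ be one of them, and let $\sigma_0$ and $\sigma_1$ be the infimum and supremum of the slopes on $J$. Then

$$|J|(\sigma_1-\sigma_0)\le\eta+\inf_J\varphi.$$

This is clear if $\sigma_1\le\eta$. Otherwise $\sigma_1\le2\sigma_0$, and the left side is at most $|J|\sigma_0\le\sup_J\varphi-\inf_J\varphi\le\eta+\inf_J\varphi$.

Let $k=\lceil\sqrt{2/\theta}\rceil$. Cut $J$ into $k$ equal parts. Also cut where the slope passes one of the points that divide $[\sigma_0,\sigma_1]$ into $k$ equal parts. On each of the resulting $O(k)$ cells,

$$\varphi(y')-\varphi(y)-\sigma(y'-y)\le\frac{|J|(\sigma_1-\sigma_0)}{k^2}\le\frac\theta2\big(\varphi(y')+\eta\big).$$

The claim follows from $(1+\theta)(1-\theta/2)\ge1$ and $(1+\theta)\theta/2\le1$. ∎

**Proof of Proposition 2.6.** Write $g=g_{t,i}$ and $P=P_t$. The function $(1+\theta)g-\ell$ is convex, and it is affine on the faces of the triangulation above. Its minimum over $P$ is therefore attained at a lattice point, as is its minimum over $x$ for a fixed lattice value of $I$. Two nested binary searches find a minimizer with $O(\log^2U)$ calls. At termination, (2.3) follows from the test in step 3, the convexity of $g$, and $g\le1$.

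We now bound $|Y|$. Write $g=\sum_{k=1}^3\varphi_k\circ y_k$ with affine maps $y_k$, and apply Lemma 2.5 to each $\varphi_k$ with $\eta/3$ in place of $\eta$. Consider the lines on which a nonconstant $y_k$ equals a cut point, together with the lines that define $P$. Their arrangement has $O(r^2/\theta)$ relatively open faces. We show that no face receives two added points.

Suppose that $w$ is added because of the piece $\ell$, and that $w'\in Y$ lies in the same face. By the optimality of $w$, there are tangents to the $\varphi_k$ at $y_k(w)$ whose sum $\ell_0$, viewed as a function on $P$, has the property that $w$ minimizes $(1+\theta)\ell_0-\ell$ over $P$. This affine function is constant on the smallest face of $P$ that contains $w$, and that face contains $w'$. Hence

$$(1+\theta)\ell_0(w')-\ell(w')=(1+\theta)g(w)-\ell(w)<-\eta.$$

But $\ell(w')\le g(w')$ because $w'\in Y$, and $g(w')\le(1+\theta)\ell_0(w')+\eta$ by Lemma 2.5. This is a contradiction.

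Thus $|Y|=O(r^2/\theta)$. Each envelope has $O(|Y|)$ pieces and can be computed in $O(|Y|^2)$ operations, which gives the stated counts. Each piece interpolates values in $[0,1]$ at affinely independent lattice points of $[0,1]^2$, so its coefficients can be taken to be $O(U^2)$. ∎

**Proof of Proposition 3.2.** We use the DP as originally given, and by Lemma 2.3 we assume $\mathrm{OPT}>0$.

We need the following facts from [12, Prop. 2.7 and sect. 3]. For target accuracy $\epsilon/3$, the scheme there takes $K=1+\epsilon/(6(T+1))$. In each period it computes a set of breakpoints for a convex function $\varphi$ on $\mathcal S_t$ with $z_t\le\varphi\le2z_t$. On the nondecreasing part of $\varphi$, the breakpoint after $y$ is the largest integer $y'$ with

$$\varphi(y')\le K\big[\varphi(y)+(\varphi(y+1)-\varphi(y))(y'-y)\big].\tag{A.1}$$

The nonincreasing part is symmetric. If there are at most $k$ breakpoints per period, then each is found in time $O((t_g+\log k)\,n\log U_{\mathcal S}\log U_{\mathcal A})$.

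Add $\Delta=2^{-j}(T+1)g^{\max}$ to the terminal cost, where $j\ge j_0=\lceil\log_2(2TU_{\mathcal S}/\epsilon)\rceil$. Then $\Delta\le\varphi\le2^{j+2}\Delta$. After rescaling, apply Lemma 2.5 with relative error $\theta'=(K-1)/3$ and additive error $\theta'\Delta\le\theta'\varphi$. Since $(1+\theta')/(1-\theta')\le K$, inequality (A.1) holds whenever $y$ and $y'$ lie in the same cell. The scheme therefore selects at most two points per cell, and $k=O(j\sqrt{T/\epsilon})$.

Run it for $j=j_0,2j_0,4j_0,\dots$ until its output $V$ satisfies $\Delta\le\epsilon V/6$. We always have $\mathrm{OPT}\le V\le(1+\epsilon/3)(\mathrm{OPT}+\Delta)$. Hence the process stops with $j=O(L)$, and at that point $V\le(1+\epsilon)\mathrm{OPT}$. Summing the running times over the values of $j$ gives the bound. ∎

**Proof of Lemma 3.4.** Both $\ln\Lambda$ and $\ln\Lambda_\omega$ lie in $[0,r\ln\kappa]\subseteq[0,1/(2q)]$, which gives the stated range.

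Let $p$ be a polynomial of degree less than $r$. The Fourier transform of $\beta$ vanishes to order $r$ at every nonzero multiple of $2\pi$, so the transform of $p\beta$ vanishes at these points. The continuous periodic function $\omega\mapsto\sum_j(p\beta)(j+\omega)$ therefore has no nonconstant Fourier mode, and it equals $\int p\beta$. Taking $p=1$ shows that the probabilities sum to $1$. In general we obtain

$$E\,p(\ln\Lambda_\omega)=E\,p(\ln\Lambda)\qquad(\deg p<r).\tag{A.2}$$

Now consider $F(u)=(e^u\star h)(s)$. For $h=\psi_a$, this function is zero if $s/a\le0$, and otherwise

$$F(u)=\big(|a|^qe^{qu}+|s|^q\big)^{1/q}-|a|e^u.$$

For complex $u$ with $|u|\le1/q$, the expression in parentheses has positive real part. Hence $F$ is analytic on this disc and bounded there by an absolute constant. The same holds for $h\in\mathcal H$, because $\sum_a\alpha_a\le1$ and the affine part contributes $As-Be^u$.

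By Cauchy's estimates, the Taylor polynomial of $F$ of degree $r-1$ is within $C2^{-r}$ of $F$ for $|u|\le1/(2q)$. Apply (A.2) to this polynomial. ∎

**Proof of Proposition 3.6.**

*The random scale.* For $s>0$ we have $\psi_1'(s)=s^{q-1}(1+s^q)^{1/q-1}$, which increases from $0$ to $1$. It is therefore the distribution function of a positive random variable $\xi$, and $\psi_1(s)=E(s-\xi)^+$. It follows that $E\chi_{\xi a}=\psi_a$ and that $E\xi=\lim_{s\to\infty}(s-\psi_1(s))=1$.

Take $\xi$ independent of $\Lambda$, and put $\lambda=(1+\theta)^2\xi\Lambda$. Since $\psi_1'(s)\le s^{q-1}$,

$$E\lambda\le(1+\theta)^3\le2,\qquad P(\lambda<1+\theta)\le(1+\theta)^{-(q-1)}\le\eta.\tag{A.3}$$

*The functions $h_t$.* We claim that there is $h_t\in\mathcal H$ with

$$|h_t(s)-E(\lambda z_t)^*(s)|\le C\eta\qquad(|s|\le2).\tag{A.4}$$

For $t=T+1$ this holds with $h_{T+1}=0$. For $t\le T$, let $I^0$ be a minimizer of $z_t$. Split $z_t$ into linear pieces to the right and to the left of $I^0$, with lengths $l_k$ and absolute slopes $\sigma_k\le1$. Then $\sum_kl_k\le1$ and

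$$z_t^*(s)=sI^0-z_t(I^0)+\sum_{\text{right}}l_k(s-\sigma_k)^++\sum_{\text{left}}l_k(-s-\sigma_k)^+.$$

Replace each $\sigma_k$ by $\max\{\sigma_k,\eta\}$. This changes $z_t^*$ by at most $\eta$ everywhere, so it changes $E(\lambda\star z_t^*)$ by at most $2\eta$. Each hinge is now some $\chi_a$ with $\eta\le|a|\le1$.

Put $a'=(1+\theta)^2a$, so that $E(\lambda\star\chi_a)=E(\Lambda\star\psi_{a'})$. By Lemma 3.4 with $\omega=-\log_\kappa|a'|$, this function is within $C\eta$ of $E\psi_{\Lambda_\omega a'}$ on $[-2,2]$. Every value of $\Lambda_\omega a'$ belongs to $\Sigma$, so the latter function is a convex combination of basis functions. Summing with weights $l_k$, and taking $A=I^0$ and $B=z_t(I^0)E\lambda$, proves (A.4).

*The points and the continuation values.* Fix $t$ and $s\in\Sigma$. For each value of $\lambda$, let $w_\lambda=(I_\lambda,x_\lambda)\in P_t$ maximize

$$sI-\lambda\sum_ip_{t,i}\big[g_{t,i}(w)+z_{t+1}(f_{t,i}(w))\big]$$

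over $w=(I,x)\in P_t$. We take the first maximizing lattice point in a fixed order, so the choice is measurable. By (2.2), the maximum is $(\lambda z_t)^*(s)$. Set

$$w_{t,s}=Ew_\lambda,\qquad v_{t,s,i}=E\big[\lambda z_{t+1}(f_{t,i}(w_\lambda))\big]\in[0,2].$$

*Verification.* By (A.3), $0\le g_{t,i}\le1$, Jensen's inequality, and (2.3),

$$E[\lambda g_{t,i}(w_\lambda)]\ge(1+\theta)Eg_{t,i}(w_\lambda)-2\eta\ge\hat g_{t,i}(w_{t,s})-3\eta.$$

Taking the expectation of the maximum above and using (A.4) now gives (3.1).

Since $f_{t,i}$ is affine,

$$\sigma f_{t,i}(w_{t,s})-v_{t,s,i}=E\big[\sigma f_{t,i}(w_\lambda)-\lambda z_{t+1}(f_{t,i}(w_\lambda))\big]\le E(\lambda z_{t+1})^*(\sigma).$$

Together with (A.4), this gives (3.2).

Finally, $\sigma I_1-V\le E[\sigma I_1-\lambda z_1(I_1)]\le E(\lambda z_1)^*(\sigma)$, which gives (3.3). ∎

**Proof of Proposition 3.7.** Define

$$H_t=E(\Lambda\star h_t),\qquad e_t=\max_{|s|\le1}\big(H_t(s)-z_t^*(s)\big).$$

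Then $e_{T+1}=0$. We show that $e_t\le e_{t+1}+C(\tau+\eta)$.

Fix $s$ with $\eta\le|s|\le1$, and let $\omega=\log_\kappa|s|$. The random slope $S=s/\Lambda_\omega$ always belongs to $\Sigma$. Put

$$\bar w=(\bar I,\bar x)=Ew_{t,S}\in P_t,\qquad\bar v_i=E[\Lambda_\omega v_{t,S,i}].$$

For $|\sigma|\le1$, apply (3.2) to the point $w_{t,S}$ and the slope $\sigma/\Lambda_\omega$. Multiply by $\Lambda_\omega$ and take expectations. With Lemma 3.4, this gives

$$\sigma f_{t,i}(\bar w)-\bar v_i\le E(\Lambda_\omega\star h_{t+1})(\sigma)+2\tau\le z_{t+1}^*(\sigma)+e_{t+1}+C(\tau+\eta).$$

Choose $\sigma\in[-1,1]$ to be a subgradient of $z_{t+1}$ at $f_{t,i}(\bar w)$. We obtain

$$\bar v_i\ge z_{t+1}(f_{t,i}(\bar w))-e_{t+1}-C(\tau+\eta).\tag{A.5}$$

Next apply (3.1) at $S$, multiply by $\Lambda_\omega$, and take expectations. Since $\Lambda_\omega\ge1$ and $\hat g_{t,i}\ge g_{t,i}\ge0$, Jensen's inequality gives $E[\Lambda_\omega\hat g_{t,i}(w_{t,S})]\ge g_{t,i}(\bar w)$. Using Lemma 3.4, then (A.5) and (2.2), we find

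$$\begin{aligned}H_t(s)&\le s\bar I-\sum_ip_{t,i}\big(g_{t,i}(\bar w)+\bar v_i\big)+C(\tau+\eta)\\&\le s\bar I-z_t(\bar I)+e_{t+1}+C(\tau+\eta)\\&\le z_t^*(s)+e_{t+1}+C(\tau+\eta).\end{aligned}$$

The function $H_t-z_t^*$ is $3$-Lipschitz, so the slopes $|s|<\eta$ add at most $3\eta$. Hence $e_1\le CT(\tau+\eta)$.

Finally, let $\sigma\in[-1,1]$ be a subgradient of $z_1$ at $I_1$. Apply (3.3) at $\sigma/\Lambda$, multiply by $\Lambda$, and take expectations:

$$\sigma I_1-V\,E\Lambda\le H_1(\sigma)+2\tau\le\sigma I_1-z_1(I_1)+e_1+2\tau.$$

The claim follows because $E\Lambda\le1+\theta$. ∎

**Proof of Proposition 4.1.** Let $\tau=C_0\eta$. Choose $\rho=4^{-J}$, where $J$ is the least integer with $\rho\le(\eta/(mnU))^{c}$ for a sufficiently large absolute constant $c$. Then $J=O(L)$. Put $\zeta=2\sqrt\rho$.

*Step 1: a quadratic inequality.* For variables $e,b,k\in[0,1]$, let $\mathcal R(e,b,k)$ be the following system, in which $e_0=e$ and $e_1,\dots,e_J\in[-1,1]$ are new variables:

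$$\pm2e_{j-1}\le e_j+b\quad(1\le j\le J),\qquad\sum_{j=1}^J4^{-j}(b+2e_j)\le k.$$

A $\rho$-solution satisfies $4e_{j-1}^2\le e_j^2+b(b+2e_j)+5\rho$. Multiplying by $4^{-j}$ and summing gives

$$e^2\le bk+4^{-J}+3\rho=bk+\zeta^2.$$

Conversely, suppose that $e\le b$ and $e^2\le bk$. Take $e_j=2|e_{j-1}|-b\in[-b,b]$. The same telescoping gives $b\sum_j4^{-j}(b+2e_j)=e^2-4^{-J}e_J^2\le bk$, so the system is feasible if $b>0$. If $b=0$, all $e_j$ vanish and it is again feasible.

*Step 2: a norm inequality.* Let $q'=q/(q-1)$ and

$$Q=\{(y,y')\ge0:\ y^{q'}+(y')^{q'}\le1\}.$$

For $\alpha\in[0,1]$ we encode $(y,y')\in\alpha Q$ as follows. Introduce $k,k'\in[0,1]$ with $k+k'\le\alpha$. Introduce a chain $y_0=\alpha,y_1,\dots,y_{\log_2q}=y$ in $[0,1]$, with the systems $\mathcal R(y_j,y_{j-1},k)$. Do the same for $y'$ with $k'$.

If $(y,y')\in\alpha Q$ and $\alpha>0$, take $k=y^{q'}\alpha^{1-q'}$ and $y_j=k^{1-2^{-j}}\alpha^{2^{-j}}$, and similarly for $y'$. Then $y_j\le y_{j-1}$ and $y_j^2=y_{j-1}k$, so the encoding is feasible. For $\alpha=0$, take all variables zero.

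In a $\rho$-solution, Step 1 and induction give $y_j\le(k+\zeta)^{1-2^{-j}}(\alpha+\zeta)^{2^{-j}}$. Therefore

$$y^{q'}+(y')^{q'}\le(k+k'+2\zeta)(\alpha+\zeta)^{q'-1}\le(\alpha+3\zeta)^{q'},$$

that is, $(y,y')\in(\alpha+3\zeta)Q$.

*Step 3: conditions (3.2) and (3.3).* Hölder's inequality gives

$$\psi_a(\sigma)=\max_{(y,y')\in Q}\{\operatorname{sgn}(a)\,\sigma y+|a|(y'-1)\}.$$

By the minimax theorem, an inequality $\sigma F-v\le h(\sigma)+\tau$ holds for all $|\sigma|\le1$ if and only if there are $(y_a,y_a')\in\alpha_aQ$, for $a\in\Sigma$, such that

$$\sigma F-v\le\sigma A-B+\sum_a\big[\operatorname{sgn}(a)\,\sigma y_a+|a|(y_a'-\alpha_a)\big]+\tau\qquad(\sigma=\pm1).$$

For (3.3), and for each triple $(t,s,i)$ in (3.2), we include these two rows and $m$ encodings from Step 2. We call this collection of rows a *copy*. The coefficients of $h_{T+1}$ are set to zero. A $\rho$-solution of a copy satisfies the original inequality with additional error $O(m\zeta)\le\eta$.

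*Step 4: the other conditions.* Include the inequalities that define $\mathcal H$ and those for $w_{t,s}\in P_t$. Introduce $G_{t,s,i}\in[0,1]$ and $Z_{t,s,i}\in[0,3]$, with $Z_{t,s,0}=0$, and impose

$$G_{t,s,i}\ge\ell(w_{t,s})\quad\text{for every piece }\ell\text{ of }\hat g_{t,i},$$

$$Z_{t,s,i}\ge Z_{t,s,i-1}+p_{t,i}(G_{t,s,i}+v_{t,s,i}),$$

$$h_t(s)\le sI_{t,s}-Z_{t,s,n_t}+\tau.$$

In the last row, round each coefficient $\psi_a(s)$ down to a rational number within $\eta$, found by bisection. This completes $\mathrm{LP}(V)$, and property 1 holds by construction.

Given a $\rho$-solution, divide all $\alpha_a$ by $1+\rho$. This puts each $h_t$ in $\mathcal H$ and changes it by at most $2\rho$ on $[-2,2]$. Next move each $w_{t,s}$ to a nearest point of $P_t$. The normals of $P_t$ come from a fixed finite set, so the distance is $O(\rho)$ by Hoffman's bound [13]. The transitions and the functions $\hat g_{t,i}$ change by $O(U^2\rho)$. The running sums contribute an error $O(n\rho)$, and the rounding contributes $O(\eta)$. This proves property 2.

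*Step 5: the blocks.* There is one block for each pair $(t,i)$, in lexicographic order. For all $s$, it contains the copy, the cost rows, and the running-sum row indexed by $(t,s,i)$. The other rows of period $t$ go into block $(t,n_t)$, and the copy for (3.3) goes into the first block. The bounds on a variable go into a block where that variable occurs.

Each block has $m^2L^{O(1)}$ rows and nonzero entries. Only the coefficients of $h_t$ and $h_{t+1}$, the points $w_{t,s}$, and the sums $Z_{t,s,i}$ can cross the cut after block $(t,i)$. The width is therefore $O(m)$.

A block has $O(m)$ copies. Apart from the auxiliary variables of these copies, it has $O(m)$ variables. Different copies share no auxiliary variable. The auxiliary variables of one copy form $m$ groups of size $L^{O(1)}$, and only two rows involve more than one group. Their normal matrix is thus block diagonal plus a term of rank at most two, and the block diagonal part is positive definite because of the bounds.

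By the Woodbury formula, the Schur complement of a copy can be applied to a vector in time $mL^{O(1)}$, and hence written down in time $m^2L^{O(1)}$. Summing over the copies, adding the other rows, and eliminating among the $O(m)$ remaining variables takes time $m^3L^{O(1)}$. Back substitution gives the minimizer within the same bound. This proves property 3. ∎

**Proof of Proposition 4.2.** The notation in this proof is local, and norms are Euclidean. Put

$$\gamma=1/100,\qquad\lambda=100\lceil\log_2(16N)\rceil,\qquad K=2\lambda N\Omega.$$

Multiply the bound rows by $K$, and write the resulting system as $Ax\le b$. Add a variable $x_0$, and let $\tilde A=[A,-\mathbf1]$ and $s=b-Ax+x_0\mathbf1$. We maintain $(x,x_0)$, a vector $y$, and a number $\mu>0$ such that

$$s,y>0,\qquad A^\top y=0,\qquad\mathbf1^\top y=N,\qquad\Phi:=\sum_i\cosh(\lambda w_i)\le8N,\tag{A.6}$$

where $w_i=y_is_i/\mu-1$. In particular, $|w_i|\le\gamma$.

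*Start and finish.* Set $y_i=1$ on the rows that are not bounds, and let $a_j$ be the sum of column $j$ over these rows. Give the bound rows with coefficients $\pm K$ on $x_j$ the values $1\mp a_j/(2K)$. Take $x=0$ and $x_0=\mu=4\lambda K\Omega$. Then $|w_i|\le1/\lambda$, so (A.6) holds.

We stop when $\mu\le\rho/3$. If the system is feasible, then $y^\top b\ge0$, and

$$Nx_0=y^\top s-y^\top b\le2N\mu.\tag{A.7}$$

Every row is then violated by at most $2\mu$. Clipping $x$ to its bounds adds at most $2\mu N\Omega/K\le\mu$ to the violation of any other row. The result is a $\rho$-solution.

*Centering.* A *phase* is a sequence of steps with fixed $\mu$. Let $c_i=\cosh(\lambda w_i)$ and $\sigma_i=\sinh(\lambda w_i)$. Suppose that before each step we have numbers $d_i$ and $u_i$ with

$$|d_is_i-1|\le\gamma,\qquad|u_i-\sigma_i|\le\gamma c_i.\tag{A.8}$$

Since $\|c\|^2=N+\|\sigma\|^2$, we have $(1-\gamma)\|c\|\le\sqrt N+\|u\|$.

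If $\|u\|\le2\sqrt N$, then $\Phi\le\sqrt N\|c\|\le4N$. In this case we end the phase and divide $\mu$ by $1+1/(2\lambda)$. This multiplies $\Phi$ by less than $2$, so (A.6) is preserved.

Otherwise $\|c\|\le2\|u\|$. Choose a rational $\beta$ with $a:=\beta\|u\|\in[\gamma/(2\lambda),\gamma/\lambda]$. With $D=\operatorname{diag}(d)$, let $\Delta$ minimize $\|D\tilde A\Delta-\beta u\|$. Put $p=D\tilde A\Delta$ and $p'=\beta u-p$. Then $\|p\|,\|p'\|\le a$ and $\tilde A^\top Dp'=0$. The step is

$$(x,x_0)\leftarrow(x,x_0)+\Delta,\qquad s\leftarrow s-D^{-1}p,\qquad y\leftarrow y-\mu Dp'.$$

It preserves positivity and the equations in (A.6). It changes $w$ by $-\beta u+e$, where, in terms of the old values,

$$e_i=\Big(1-\frac{1+w_i}{d_is_i}\Big)p_i+(1-d_is_i)p_i'+p_ip_i'.$$

Hence $\|e\|\le5\gamma a$. Also, $\langle\sigma,\beta u\rangle\ge a(\|u\|-\gamma\|c\|)\ge(1/2-\gamma)a\|c\|$. For $|h|\le1/2$ we have $\cosh(v+h)\le\cosh v+h\sinh v+h^2\cosh v$. The change in $\Phi$ is therefore at most

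$$\lambda\langle\sigma,-\beta u+e\rangle+4\lambda^2a^2\|c\|\le-\lambda a\|c\|\,(1/2-10\gamma)\le-\frac{\Phi}{500\sqrt N}.$$

Since $N\le\Phi\le8N$, a phase has $O(\sqrt N)$ steps. There are $O(\lambda\log(N\Omega/\rho))$ phases.

*Implicit steps.* Build a balanced binary tree of height $H=O(\log M)$ whose leaves are the blocks in order. A variable is *inner* to a node $\nu$ if it occurs only in the rows below $\nu$. It is a *boundary* variable of $\nu$ if it occurs both in these rows and elsewhere. Every node has $O(m)$ boundary variables.

At $\nu$ we store $\|u_\nu\|^2$ and the quadratic form

$$Q_\nu(\xi,\beta)=\min\|(D\tilde A\Delta-\beta u)_\nu\|^2.$$

The subscript restricts a vector to the rows below $\nu$. The boundary coordinates of $\Delta$ are fixed to $\xi$, and the minimum is over the inner coordinates. The bound rows make the minimizer unique, and it is linear in $(\xi,\beta)$. Computing the form takes time $O(W)$ at a leaf. At any other node it takes time $O(m^3)$, given the forms of the children.

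A pair $(\xi,\beta)$ at $\nu$ determines, linearly, a change of the inner variables and vectors $p_\nu$ and $p'_\nu$. It thus determines changes of $s$ and $y$ below $\nu$. Define its *size* as

$$\big(\|p'_\nu\|^2+\beta^2\|u_\nu\|^2\big)^{1/2}=\big(Q_\nu(\xi,\beta)+\beta^2\|u_\nu\|^2\big)^{1/2}.$$

This is a seminorm, and its square can be evaluated in time $O(m^2)$.

Each node holds a *pending* pair. The true iterate is a stored iterate plus the changes determined by all pending pairs. A step simply adds its $\beta$ to the pair at the root, which has no boundary variables. The added pair has size at most $\sqrt2\,a\le1$.

To *push* an internal node, compute the changes of the $O(m)$ variables that are inner to it but not to a child, and add them to the stored iterate. Then add the induced pairs to the children and clear the node. The squared sizes of the two induced pairs sum to the squared size of the cleared pair.

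To *refresh* a leaf, push its ancestors from the root down, and then apply and clear its own pair. The stored $s$ and $y$ on this block are now the true values. Choose new $d_i$ and $u_i$ on the block satisfying (A.8) with $\gamma/4$ in place of $\gamma$, and recompute the data on the path to the root. All pairs on this path are zero, so neither the true iterate nor the size of any pending pair is affected by this recomputation.

Let $\delta=c_0\gamma/(\lambda(H+1))$ for a small absolute constant $c_0>0$. After each step, as long as some pending pair has size greater than $\delta$, we push its node, or refresh it if it is a leaf. Call each such event an *overflow*. Only nodes whose pairs have changed need to be tested. When no overflow remains, each true $s_i$ and $y_i$ is within a factor $1\pm O((H+1)\delta)$ of its value at the last refresh. For small $c_0$, this implies (A.8).

*Counting overflows.* Let $\nu$ have height $h_\nu$ and $M_\nu$ leaves below it, and define

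$$\Psi=\sum_\nu(h_\nu+1)\sqrt{M_\nu}\,\operatorname{size}(\nu),$$

where $\operatorname{size}(\nu)$ is the size of its pending pair. A step increases $\Psi$ by at most $(H+1)\sqrt M$. By the Cauchy–Schwarz inequality, pushing $\nu$ adds at most $h_\nu\sqrt{M_\nu}\operatorname{size}(\nu)$ to the terms of its children. Thus a push lowers $\Psi$ by at least $\operatorname{size}(\nu)$, and so does clearing a leaf.

Every overflow therefore lowers $\Psi$ by at least $\delta$. A phase has $O(\sqrt{MN}(H+1)/\delta)$ overflows, each costing $W$ times logarithmic factors. At the start of a phase, we apply all pending pairs with the old $\mu$, refresh all blocks for the new $\mu$, and rebuild the tree. Up to logarithmic factors this costs $MW\le\sqrt{MN}\,W$. The pending pairs are also applied at the end. This proves the bound on the number of operations.

*Bit lengths.* Since $y_i\le N$, we have $s_i\ge\mu/(2N)$. The identity in (A.7) and the bound rows show that $s_i\le(N\Omega)^{O(1)}$, whether or not the system is feasible. Hence $d_i$, $u_i$, and $\beta$ can be chosen with $O(\log(N\Omega/\rho))$ bits. Every stored form and every step is obtained by exact elimination from these numbers and the input, so it has polynomial length. Every iterate and pending pair is a sum of polynomially many steps or restrictions of steps, together with the starting point. ∎

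**Proof of Theorem 3.1.** By Lemma 2.3 we may assume $\mathrm{OPT}>0$. Let $z=z_1(I_1)$ in normalized units, so that $z=1/(U\Gamma)$.

By Propositions 3.6, 4.1, and 4.2, every value in $[(1+\theta)^3z,2]$ is accepted. Step 3 therefore ends with an accepted value $V\le(1+\theta)^3z+\eta$.

If the algorithm stops, then $\eta\le C_1T\eta\le\theta V$. With (4.1), this gives

$$z\le(1+2\theta)V\le\frac{(1+2\theta)(1+\theta)^3}{1-\theta}\,z\le(1+\epsilon)z.$$

Once $C_1T\eta\le\theta z/4$, inequality (4.1) gives $V\ge z/2$, and the algorithm does stop. Hence $r=O(L)$ throughout, and $m=O(L^3/\epsilon)$.

By Proposition 2.6, all calls to ApxCost together take time $(t_g\epsilon^{-2}+\epsilon^{-3})\,nT\,L^{O(1)}$. The solver is called $O(L)$ times, with $M\le nT$, $N\le nTm^2L^{O(1)}$, and $W=m^3L^{O(1)}$. Each call takes $nTm^4L^{O(1)}=nT\epsilon^{-4}L^{O(1)}$ operations and makes no oracle call. The entries of $\mathrm{LP}(V)$ have polynomial length, so the claim on bit lengths follows from Proposition 4.2. ∎
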